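\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Long run learning under p-hacking: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Wang2024} showed that when the reward for surprising findings grows fast enough, any positive intensity of p-hacking stops a field from learning the truth. We give an elementary proof. Near the truth, the odds in favor of the true theory shrink in expectation by a fixed factor, and summing a geometric series finishes the argument. Applied to the square root of the odds of the false theory, the same step gives the companion result that learning survives light p-hacking when rewards grow slowly. That result is false as originally stated. We give a counterexample, and show that it holds for all priors and tie-breaking rules exactly when the uninformative project is never optimal.
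\end{abstract}

\section{Introduction}

P-hacking is common in published research \citep{Head2015}, and it can help false claims become accepted facts \citep{Nissen2016}. Does a field that p-hacks only a little still find the truth in the end? Its readers weigh evidence with slightly wrong probabilities, so this is a question about mis-specified Bayesian learning, as studied by \citet{Bohren2016} and \citet{BH2021}.

\citet{Wang2024} turned the question into a model. Two theories compete, and each researcher picks the strength of the evidence to look for. Stronger evidence is harder to find, but a success is paid according to how far it moves the public belief. P-hacking adds $\varepsilon$ to every success probability, and readers ignore it.

Wang's main theorem (Theorem 3.6 there) says that under a fast-growing reward, complete learning has probability zero for every $\varepsilon>0$. Its proof stops the log odds, builds an auxiliary submartingale with truncated jumps, and invokes the submartingale convergence theorem. A companion (Theorem 3.7 there) says that under a slow-growing reward, learning is almost surely complete for small $\varepsilon$. It has a separate argument, which uses Doob's decomposition, Azuma's inequality, a martingale central limit theorem with an error rate, and the Borel--Cantelli lemma. We know of no later proof of either result.

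One observation replaces both arguments. Let $r_t$ be the odds of the false theory against the true one. If some power of $r_t$ shrinks in expectation by a fixed factor in each period, then its expectations are summable, so it tends to zero. Under a fast-growing reward, researchers attempt extreme contrarian projects when $r_t$ is small. A failure then leaves $1/r_t$ almost unchanged, while a success almost wipes it out. P-hacking keeps the chance of success away from zero, so $1/r_t$ shrinks and $r_t$ cannot tend to $0$. Under a slow-growing reward, projects are moderate, and the inequality of arithmetic and geometric means shows that $\sqrt{r_t}$ shrinks.

Our first contribution is this proof. It needs no auxiliary submartingale, concentration inequality or martingale limit theorem. The researchers' choices are handled by one continuity statement, in place of the maximum theorem and Hardy's L-functions. The tools have precedents. The closest is \citet{FII2023}, who use powers of posterior odds as local supermartingales in order to restore martingale convergence arguments under mis-specification. Here the contraction is uniform, as in a geometric drift condition \citep{MT1993}, so a geometric series is enough. The square root of a likelihood ratio is a classical device \citep{Kakutani1948}, and \citet{KV2006} use fractional powers in mis-specified models. From Wang we keep the comparison of a contrarian project with the safe one, and the argument for comparing two reward functions.

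Our second contribution is a correction. The companion theorem overlooks the project that carries no information. If that project is optimal at some belief, learning can stall even when $\varepsilon=0$. This is the confounding belief of \citet{McLennan1984} and \citet{HKZ2012}. We show that it is the only obstruction. The main theorem needs no correction and is proved with no added hypothesis.

Section 2 recalls the model. Section 3 treats the belief process, and Section 4 the choice of projects. Section 5 concludes. The appendices contain some side results and the counterexample.

\section{Model}

The model is that of \citet{Wang2024}. There are two states, $A$ and $B$, and $A$ is true. The public belief in $A$ at period $t$ is $u_t$, with $u_0\in(0,1)$. A project is a number $l\in(0,\infty)$. Done honestly, it succeeds with probability $p_A(l)$ in state $A$ and $p_B(l)=l\,p_A(l)$ in state $B$.

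Put $D=u+(1-u)l$. A success moves the belief from $u$ to $u/D$. The information it generates is the Kullback--Leibler divergence
\begin{equation}\label{eq:I}
I(u,l)=\frac{u}{D}\log\frac1D+\frac{(1-u)l}{D}\log\frac lD
=\frac{(1-u)\,l\log l}{D}-\log D\ \ge 0.
\end{equation}
Success pays $P(I(u,l))$ and failure pays nothing. A researcher with belief $u$ therefore maximizes
\[
V(u,l)=P(I(u,l))\,S(u,l),\qquad S(u,l)=u\,p_A(l)+(1-u)\,p_B(l).
\]
We write $l^*(u)$ for the set of maximizers, and $L^*=\bigcup_{0<u<1}l^*(u)$. Following Wang, $L^*$ is \emph{constricted} if it is bounded away from $0$ and $\infty$. A tie-breaking rule selects $l_t\in l^*(u_t)$ as a function of the history $h_t$ of successes and failures.

A researcher arrives in each period with probability $p\in(0,1)$ and p-hacks with intensity $\varepsilon\ge0$. Define
\[
q(l)=p\,(p_A(l)+\varepsilon),\qquad f(l)=\frac{1-p\,p_B(l)}{1-p\,p_A(l)}.
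\]
Here $q(l)$ is the true probability of a success, so $\varepsilon$ is always understood to satisfy $q\le1$. The number $f(l)$ is the likelihood ratio that readers attach to a failure. Given $h_t$, the odds $r_t=(1-u_t)/u_t$ move to
\[
r_{t+1}=\begin{cases}r_t\,l_t&\text{with probability }q(l_t),\\
r_t\,f(l_t)&\text{with probability }1-q(l_t).\end{cases}
\]
Learning is \emph{complete} if $r_t\to0$.

\begin{assumption}\label{as:p}
The functions $p_A,p_B:(0,\infty)\to(0,1]$ are continuously differentiable and tend to $0$ at both ends. For $i\in\{A,B\}$ there is a peak $l_i\ne1$, with $p_i'>0$ on $(0,l_i)$ and $p_i'<0$ on $(l_i,\infty)$.
\end{assumption}

\begin{assumption}\label{as:P}
Payoff functions are continuously differentiable and strictly increasing on $[0,\infty)$, and share the value $P(0)=c>0$.
\end{assumption}

We write $Q\succ P$ if $\liminf_{x\to\infty}Q(x)/P(x)>1$. Wang also takes the peaks to be near $1$, and the tails of $p_A,p_B,P$ to be asymptotic to L-functions (functions built from algebraic operations, $\exp$ and $\log$). Our proofs use neither condition, and our examples respect both.

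\section{Model Solution}\label{sec:solution}

We first check that optimal projects exist. Regard $(u,l)$ as a point of the compact square $[0,1]\times[0,\infty]$. Call $(1,\infty)$ and $(0,0)$ the \emph{contrarian corners}: at these points, certainty about one state meets conclusive evidence for the other.

\begin{lemma}\label{lem:cont}
$V$ extends continuously to the square minus the contrarian corners. The extension vanishes when $l\in\{0,\infty\}$, and satisfies $V(1,l)=c\,p_A(l)$ and $V(0,l)=c\,p_B(l)$.
\end{lemma}

\begin{proof}
$S$ extends continuously to the whole square, with value $0$ when $l\in\{0,\infty\}$. The last expression in \eqref{eq:I} is continuous on $(0,1]\times[0,\infty)$ and vanishes at $u=1$. Relabeling the states gives $I(u,l)=I(1-u,1/l)$, so $I$ also extends continuously to $[0,1)\times(0,\infty]$ and vanishes at $u=0$. These two relatively open sets cover everything but the contrarian corners.
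\end{proof}

For $0<u<1$, the function $V(u,\cdot)$ is thus continuous on $[0,\infty]$, positive inside and zero at the ends. Hence $l^*(u)$ is a non-empty compact subset of $(0,\infty)$.

We turn to beliefs. For any real $\theta$,
\begin{equation}\label{eq:m}
\E[r_{t+1}^\theta\mid h_t]=m_\theta(l_t)\,r_t^\theta,
\qquad m_\theta(l)=q(l)\,l^\theta+(1-q(l))\,f(l)^\theta .
\end{equation}
The next lemma contains all the probability that we need.

\begin{lemma}\label{lem:key}
Let $R\subset(0,\infty)$ be an interval, $\theta\in\mathbb R$ and $0<\rho<1$. Suppose that $m_\theta(l_t)\le\rho$ whenever $r_t\in R$. Then, almost surely, either $r_t\notin R$ infinitely often or $r_t^\theta\to0$.
\end{lemma}

\begin{proof}
Fix $s$, and for $t\ge s$ let $Y_t=r_t^\theta\,\mathbf 1\{r_s,\dots,r_t\in R\}$. There are finitely many histories of length $s$, so $\E Y_s<\infty$. By \eqref{eq:m}, $\E Y_{t+1}\le\rho\,\E Y_t$. Hence $\E\sum_{t\ge s}Y_t<\infty$, and $Y_t\to0$ almost surely. This holds for the countably many $s$ at once. On a path that stays in $R$ from period $s$ on, $Y_t=r_t^\theta$.
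\end{proof}

The exponent $\theta=1/2$ gives a criterion for learning.

\begin{proposition}\label{prop:learn}
Suppose that all chosen projects lie in a compact set $K\subset(0,\infty)\setminus\{1\}$, and let
\[
\varepsilon_0=\min_{l\in K}\frac{p_A(l)\,(1-\sqrt l)^2}{2\sqrt l}>0 .
\]
If $\varepsilon<\varepsilon_0$, then learning is almost surely complete.
\end{proposition}

\begin{proof}
Let $l\in K$ and $a=p\,p_A(l)$, so that $q(l)=a+p\varepsilon$ and $f(l)=(1-al)/(1-a)$. Using $1-q(l)\le1-a$ and then $\sqrt{xy}\le(x+y)/2$,
\begin{align*}
m_{1/2}(l)&\le(a+p\varepsilon)\sqrt l+\sqrt{(1-a)(1-al)}\\
&\le1-\frac a2(1-\sqrt l)^2+p\varepsilon\sqrt l
\ \le\ 1-p(\varepsilon_0-\varepsilon)\sqrt{\min K}.
\end{align*}
Lemma \ref{lem:key} with $R=(0,\infty)$ gives $\sqrt{r_t}\to0$ almost surely.
\end{proof}

The exponent $\theta=-1$ gives Wang's main theorem, which we state with an explicit growth condition.

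\begin{theorem}\label{thm:fast}
If $P$ grows fast enough that
\begin{equation}\label{eq:fast}
\liminf_{x\to\infty}P(x)\,p_A(4e^{2x})>\tfrac12\,c\,p_A(l_A),
\end{equation}
then
\begin{equation}\label{eq:escape}
\min l^*(u)\to\infty\quad\text{as }u\to1 .
\end{equation}
Under any $P$ for which \eqref{eq:escape} holds, and for every $\varepsilon>0$, complete learning has probability $0$. In fact there is a constant $\bar r>0$ such that, almost surely, $r_t\ge\bar r$ infinitely often.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:growth}(a) below. For the second, note that $q(l)\to p\varepsilon$ and $f(l)\to1$ as $l\to\infty$. Therefore
\[
m_{-1}(l)=\frac{q(l)}{l}+\frac{1-q(l)}{f(l)}\longrightarrow1-p\varepsilon .
\]
By \eqref{eq:escape}, there is $\bar r>0$ such that $m_{-1}(l_t)\le1-p\varepsilon/2$ whenever $r_t<\bar r$. Apply Lemma \ref{lem:key} with $R=(0,\bar r)$. Almost surely, either $r_t\ge\bar r$ infinitely often or $1/r_t\to0$, and the second alternative implies the first.
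\end{proof}

The companion theorem takes the following form.

\begin{theorem}\label{thm:slow}
If $P$ is bounded, or more generally grows slowly enough that
\begin{equation}\label{eq:slow}
\lim_{x\to\infty}P(x)\,\bigl[p_A(e^{-x})+p_B(e^{x})\bigr]=0,
\end{equation}
then $L^*$ is constricted. Under any $P$ for which $L^*$ is constricted, the following are equivalent:
\begin{enumerate}
\item[(i)] $1\notin L^*$;
\item[(ii)] there is $\varepsilon_0>0$ such that learning is almost surely complete for every $\varepsilon<\varepsilon_0$, every prior and every tie-breaking rule.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:growth}(b) below. Assume (i), and let $K$ be the closure of $L^*$, a compact subset of $(0,\infty)$. Each $l\in K$ is a limit of projects $l_k\in l^*(u_k)$, and along a subsequence $u_k$ converges in $[0,1]$. Lemma \ref{lem:limit}(a) below then gives $l\in L^*\cup\{l_A,l_B\}$. So $1\notin K$, and Proposition \ref{prop:learn} yields (ii).

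Conversely, suppose $1\in l^*(u)$. Take $u_0=u$ and break ties in favor of $l=1$. Since $f(1)=1$, the belief never moves, whatever $\varepsilon$ is.
\end{proof}

Condition (i) holds automatically unless $l_A<1<l_B$, and in that case it has to be checked at just one belief (Appendix \ref{app:foc}). It is missing from Proposition 3.5 and Theorem 3.7 of \citet{Wang2024}. These rest on Lemma 3.4 there, whose proof takes the drift of $\log r_t$ without p-hacking to be strictly negative for every project. At $l=1$ that drift is zero. Appendix \ref{app:example} shows that neither slower growth of $P$ nor a generic choice of prior removes the problem.

\section{Constrictedness of $L^*$}\label{sec:choice}

It remains to link the growth of $P$ to the projects chosen. This is a static question, and from Section \ref{sec:solution} we use only Lemma \ref{lem:cont}. When $u$ is near $1$, bounded projects earn at most about $c\,p_A(l_A)$. A researcher who does better must be heading for a contrarian corner.

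\begin{lemma}\label{lem:limit}
Let $u_k\in(0,1)$ and $l_k\in l^*(u_k)$.
\begin{enumerate}
\item[(a)] If $(u_k,l_k)$ converges to a point $(u,l)$ of the square that is not a contrarian corner, then $l\in L^*\cup\{l_A,l_B\}$.
\item[(b)] If $u_k\to1$ and $\liminf_k V(u_k,l_k)>c\,p_A(l_A)$, then $l_k\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{lem:cont}, optimality passes to the limit: $V(u,l)\ge V(u,l')>0$ for all $l'\in(0,\infty)$. So $l$ lies in $(0,\infty)$ and maximizes $V(u,\cdot)$. This means $l\in l^*(u)$ if $0<u<1$, $l=l_A$ if $u=1$, and $l=l_B$ if $u=0$.

(b) If a subsequence of $l_k$ had a finite limit $l$, the payoffs along it would tend to $c\,p_A(l)\le c\,p_A(l_A)$.
\end{proof}

Each growth condition is now checked against a single project. For fast growth we use the project whose success brings the belief to $1/2$, a variant of the one in Lemma 4.2 of \citet{Wang2024}. For slow growth we use $l=1$.

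\begin{lemma}\label{lem:growth}
(a) Condition \eqref{eq:fast} implies \eqref{eq:escape}. (b) Condition \eqref{eq:slow} implies that $L^*$ is constricted.
\end{lemma}

\begin{proof}
(a) Take $l=u/(1-u)$ and write $l=4e^{2x}$, so that $x\to\infty$ as $u\to1$. Then $D=2u$, $S=2u\,p_A(l)$ and $I=\frac12\log l-\log(2u)\ge x$. For $u$ near $1$, the optimal payoff is therefore at least $2u\,P(x)\,p_A(4e^{2x})$. The lower limit of this quantity exceeds $c\,p_A(l_A)$, so Lemma \ref{lem:limit}(b) applies along every sequence $u_k\to1$, with $l_k=\min l^*(u_k)$.

(b) By \eqref{eq:I}, $I$ is an average of $\log(1/D)$ and $\log(l/D)$. Since $D$ lies between $1$ and $l$, we get $I\le|\log l|$. Thus
\[
V(u,l)\le P(|\log l|)\max\{p_A(l),p_B(l)\}.
\]
The maximum is $p_A(l)$ for $l\le1$ and $p_B(l)$ for $l\ge1$. So the bound, which does not involve $u$, tends to $0$ as $l\to0$ or $l\to\infty$. But an optimal project earns at least $V(u,1)=c\,p_A(1)>0$.
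\end{proof}

This completes the proofs of Theorems \ref{thm:fast} and \ref{thm:slow}. Wang expresses ``fast enough'' and ``slowly enough'' through the order $\succ$, in Propositions 4.3 and 4.4 there. Those formulations also follow from the two lemmas above.

\begin{proposition}\label{prop:up}
Some payoff function satisfies \eqref{eq:fast}, and hence \eqref{eq:escape}. If \eqref{eq:escape} holds under $P$ and $Q\succ P$, then it holds under $Q$.
\end{proposition}

\begin{proposition}\label{prop:down}
Some payoff function satisfies \eqref{eq:slow}, and hence makes $L^*$ constricted. If $L^*$ is constricted under $Q$ and $Q\succ P$, then it is constricted under $P$.
\end{proposition}

Both are proved in Appendix \ref{app:order}.

\section{Conclusion}

The two long run effects of p-hacking in Wang's model come from one identity, \eqref{eq:m}, read at the exponents $-1$ and $1/2$. Extreme contrarian projects make $1/r_t$ contract near the truth, by a factor close to $1-p\varepsilon$. Moderate informative projects make $\sqrt{r_t}$ contract everywhere, as long as $\varepsilon$ is below the explicit level in Proposition \ref{prop:learn}.

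Lemma \ref{lem:key} does not use the optimality of the chosen projects. It can therefore be applied to other objectives for researchers, including forward-looking ones, once the projects they lead to are known.

\appendix

\section{Omitted proofs}

\subsection{Proofs of Propositions \ref{prop:up} and \ref{prop:down}}\label{app:order}

\emph{Existence.} The bounded function $c(2-e^{-x})$ satisfies \eqref{eq:slow}. For \eqref{eq:fast}, let $b=\max\{4,l_A\}$ and, adapting Wang's example, put
\[
P(x)=c+\frac{c}{p_A(be^{2x})}-\frac{c}{p_A(b)} .
\]
This function satisfies Assumption \ref{as:P}, and it is asymptotic to an L-function if $p_A$ is. For large $x$ we have $P(x)\,p_A(4e^{2x})\ge P(x)\,p_A(be^{2x})$, and the right side tends to $c$. This gives \eqref{eq:fast}.

\medskip\noindent
\emph{Comparison.} Let $Q\succ P$, and mark the payoff function by a subscript. We claim that
\begin{equation}\label{eq:compare}
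u_k\to1,\quad l_k\in l_P^*(u_k),\quad l_k\to\infty
\qquad\Longrightarrow\qquad \min l_Q^*(u_k)\to\infty .
\end{equation}
Indeed, $V_P(u_k,l_k)\ge V_P(u_k,l_A)\to c\,p_A(l_A)$, while $S(u_k,l_k)\to0$. This forces $I(u_k,l_k)\to\infty$. Since $Q\succ P$, it follows that $\liminf_kV_Q(u_k,l_k)>c\,p_A(l_A)$. Projects that are optimal under $Q$ earn at least as much, so Lemma \ref{lem:limit}(b) proves the claim.

Proposition \ref{prop:up} follows at once. For Proposition \ref{prop:down}, suppose that $L_P^*$ is not constricted. By compactness, some sequence $(u_k,l_k)$ with $l_k\in l_P^*(u_k)$ converges to a point with $l\in\{0,\infty\}$. By Lemma \ref{lem:limit}(a), that point is a contrarian corner. The researcher's problem does not depend on which state is true, so after relabeling the states we may take the corner to be $(1,\infty)$. Then \eqref{eq:compare} shows that $L_Q^*$ is not constricted.\qed

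\subsection{When the uninformative project can be optimal}\label{app:foc}

The smooth function $I(u,\cdot)$ attains its minimum $0$ at $l=1$, and $p_B'(1)=p_A(1)+p_A'(1)$. Hence
\[
\frac{\partial V}{\partial l}(u,1)=c\,\bigl[u\,p_A'(1)+(1-u)\,p_B'(1)\bigr]=c\,\bigl[p_B'(1)-u\,p_A(1)\bigr].
\]
So $1\in l^*(u)$ requires $u=p_B'(1)/p_A(1)$, a belief that also appears in Appendix B of \citet{Wang2024}. This number lies in $(0,1)$ exactly when $p_A'(1)<0<p_B'(1)$, that is, when $l_A<1<l_B$.

\section{Failure of learning under constricted $L^*$}\label{app:example}

This appendix is not used in the proofs above. Fix an integer $n\ge3$, write $z=(l-1)/(l+1)\in(-1,1)$, and let
\[
p_A(l)=\frac{1-z}{2}\,(1-z^2)^n=\frac{4^n\,l^n}{(1+l)^{2n+1}},
\qquad p_B(l)=l\,p_A(l)=\frac{1+z}{2}\,(1-z^2)^n .
\]
These rational functions satisfy Assumption \ref{as:p}. Their peaks $l_A=n/(n+1)$ and $l_B=(n+1)/n$ can be made as near to $1$ as we like. For $0<\eta\le1$, let
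\[
P(x)=c\,\bigl(1+\eta(1-e^{-x})\bigr).
\]
This L-function is bounded, so $L^*$ is constricted. Given any payoff function $Q$, we have $Q\succ P$ for small $\eta$, so the growth of $P$ can be made as slow as we like.

\begin{proposition}
In this example, if $u_0\le1/2$ then $u_t\le1/2$ for all $t$, whatever the intensity $\varepsilon$ and the tie-breaking rule. In particular, learning is never complete.
\end{proposition}

\begin{proof}
Let $r=(1-u)/u$ and $w=1-2u=(r-1)/(r+1)$. Then $S=\frac12(1+wz)(1-z^2)^n$, and a success moves the belief to $v=u(1-z)/(1+wz)$. From $\log y\le y-1$ and $1+wz\ge1-|w|$,
\[
I(u,l)\le\frac{(v-u)^2}{u(1-u)}=\frac{(1-w^2)z^2}{(1+wz)^2}\le\frac{2z^2}{1+wz}.
\]
Since $P(x)\le c(1+x)$, $1+y\le e^y$ and $n\ge3$,
\[
V(u,l)\le\frac c2\,(1+wz+2z^2)(1-z^2)^n\le\frac c2\,e^{z(w-z)} .
\]
As $V(u,1)=c/2$, an optimal project has $z(w-z)\ge0$. In other words, $l$ lies between $1$ and $r$.

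Now suppose $r\ge1$, so that $1\le l\le r$. After a success the odds are $rl\ge1$. Because $p_A+p_B\le1$,
\[
l\,\bigl(1-p\,p_B(l)\bigr)-\bigl(1-p\,p_A(l)\bigr)=(l-1)\bigl(1-p\,p_A(l)-p\,p_B(l)\bigr)\ge0,
\]
which says that $f(l)\ge1/l$. After a failure the odds are thus $rf(l)\ge r/l\ge1$. By induction, $r_t\ge1$ for all $t$.
\end{proof}

\end{document}
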